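\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Asymptotically optimal test in ARCH models\\
against every contiguous alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}
We extend the optimality theorem of Lounis \cite{Lo}, which concerns a known
innovation density and $n^{-1/2}$-perturbations of the conditional mean and
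variance, to arbitrary contiguous perturbations and to an unknown density.
The perturbations have no prescribed form, rate or moments, and local
asymptotic normality (LAN) may fail. Under strong mixing we find the power
envelope, construct a statistic which attains it, and give a necessary and
sufficient condition for the unknown parameters to cost no power. As an
application, one test of ARCH(1) against ARCH(2) is shown to be optimal in the
whole region of strict stationarity. When the third moment of the series is
infinite, it detects alternatives of order $o(n^{-1/2})$ with the power of the
Neyman--Pearson test which knows the parameter and the density.

\medskip\noindent
Contiguity, discrete estimate, efficient likelihood ratio, infinitely divisible
law, heavy tails, ARCH models.}
\vspace{3mm}\hrule

\section{Introduction}

Financial and hydrological series often have heavy tails, and the evidence
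against a model fitted to them may be carried by a few observations. The
log-likelihood ratio is then not asymptotically Gaussian, and the usual
construction of optimal tests does not apply. We study this situation in the
class of models
\begin{equation}\label{model}
Y_i=T(Z_i)+V(Z_i)\,\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $Z_i$ is a vector of lagged values of $Y$ and of covariates. The
innovation $\epsilon_i$ has density $f$ and is independent of
$\F_i=\sigma(Z_1,Y_1,\dots,Z_{i-1},Y_{i-1},Z_i)$. As usual, the law of $Z_1$
and the conditional law of $Z_{i+1}$ given $(\F_i,Y_i)$ are the same under all
hypotheses. They cancel from the likelihood ratios and need not be known.

Let $m(\theta,\cdot)$ and $\sigma(\theta,\cdot)>0$ be functions of known form,
with $\theta\in\Theta\subset\R^d$ unknown. We test
\begin{align*}
H_0&:\ T=m(\theta,\cdot), & V&=\sigma(\theta,\cdot),\\
\text{against}\quad H_1^{(n)}&:\ T=m(\theta,\cdot)+G_n, &
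V^\gamma&=\sigma(\theta,\cdot)^\gamma+S_n .
\end{align*}
Here $\gamma>0$ is fixed and $G_n,S_n$ are given measurable functions. We write
$P_n$ and $Q_n$ for the laws of the sample under $H_0$ and $H_1^{(n)}$ at the
true value $(\theta_0,f)$, and $\Lambda_n=\log (dQ_n/dP_n)$.

Following Hwang and Basawa \cite{HB} and Chebana and La\"ib \cite{CL1}, Lounis
\cite{Lo} takes $\gamma=1$ and $(G_n,S_n)=n^{-1/2}(G,S)$. He assumes that
$G/\sigma$ and $S/\sigma$ have more than two moments and that $f$ is known and
three times differentiable. He proves LAN, and his main theorem
\cite[Theorem 4.1]{Lo} states that a modified estimate restores the power which
is available when $\theta_0$ is known. That estimate is defined through the
error of a first estimate, so it depends on $\theta_0$. In \cite{Lo2} the error
is evaluated from a much longer sample.

For tests computed from the sample alone, the strongest results that we know
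come from Neyman's $C(\alpha)$ method \cite{Ne} in its semiparametric form
\cite{CHS}; see \cite{CL2} for score tests in the model \eqref{model}. LAN and
the estimation of the score of an unknown $f$ in time series are treated by
Drost, Klaassen and Werker \cite{DKW} and by Koul and Schick \cite{KS}. Francq
and Zako\"ian \cite{FZ3} extend LAN to further volatility models, and Lee
\cite{Lee} allows a singular efficient information. All these works rest on
LAN. Infinitely divisible limit experiments are classical for independent
observations \cite{JMS}, and limits with independent Gaussian and Poisson parts
have been found in particular parametric models \cite{HP,ACD}. We know of no
optimality theorem with nuisance parameters which covers all contiguous
alternatives.

We prove such a theorem. The only restriction on $(G_n,S_n)$ is the mutual
contiguity of $P_n$ and $Q_n$. This allows directions of infinite variance,
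perturbations of fixed size on sets of probability $O(1/n)$, and their
superpositions with the alternatives of \cite{Lo}. The density $f$ only needs
finite Fisher information, and it may be unknown. Where the $C(\alpha)$ method
corrects a score, we correct the whole log-likelihood ratio.

Section 2 describes $\Lambda_n$ when the parameter is known. Section 3 treats
the estimation of $\theta_0$ and $f$. The main result, Theorem \ref{main}, is
stated in Section 4, and Section 5 applies it to the order of an ARCH model.
The proofs are in Section 6 and in the Appendix.

\section{The likelihood ratio when the parameter is known}

\subsection{Assumptions and notations}

Unless otherwise stated, expectations and the symbols $o_P,O_P$ refer to $P_n$.
\begin{itemize}
\item[$(A_1)$] Under $H_0$ at $(\theta_0,f)$, the sequence $(Z_i,Y_i)$ is
stationary and ergodic.
\item[$(A_2)$] $f$ is absolutely continuous and
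$\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.
\item[$(A_3)$] $\sigma(\theta_0,\cdot)^\gamma+S_n>0$, and $(P_n)$ and $(Q_n)$
are mutually contiguous.
\end{itemize}
Some statements also use the following condition, in which no rate is required.
\begin{itemize}
\item[$(M)$] The sequence in $(A_1)$ is strongly mixing.
\end{itemize}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the inner
product of $L^2(\R)$, and let $s=\sqrt f$. For $w=(a,b)^\top\in\R^2$ put
\[
U_wg(x)=e^{-b/2}g\big(e^{-b}(x-a)\big),\qquad
Ag=(A_1g,A_2g)^\top=(-g',\,-g/2-xg')^\top .
\]
The operator $U_w$ is unitary, and $(U_ws)^2$ is the density of
$a+e^b\epsilon_1$. Let
\[
\psi=(-f'/f,\,-1-xf'/f)^\top,\qquad J=\int\psi\psi^\top f .
\]
Then $As=\psi s/2$ and $\int\psi f=0$. The matrix $J$ is positive definite,
because $(a+bx)f(x)$ cannot be constant unless $a=b=0$. Put
\[
\epsilon_i(\theta)=\frac{Y_i-m(\theta,Z_i)}{\sigma(\theta,Z_i)},\qquad
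w_i(\theta)=\Big(\frac{G_n(Z_i)}{\sigma(\theta,Z_i)},\
\frac1\gamma\log\Big[1+\frac{S_n(Z_i)}{\sigma(\theta,Z_i)^\gamma}\Big]\Big)^\top,
\]
\[
\Lambda_n(\theta)=2\sum_{i=1}^n\log
\frac{U_{w_i(\theta)}s}{s}\big(\epsilon_i(\theta)\big).
\]
The argument $\theta$ is omitted when it equals $\theta_0$.

\subsection{Decomposition of the log-likelihood ratio}

A \emph{score} is a function $h(z,x)$ with $\int h(z,x)f(x)dx=0$ and
$\E h^2:=\E h(Z_1,\epsilon_1)^2<\infty$. We associate with it
\[
\Delta_n(h)=\frac1{\sqrt n}\sum_{i=1}^nh(Z_i,\epsilon_i),\qquad
C_n(h)=\frac1{\sqrt n}\sum_{i=1}^nw_i^\top\!\int\psi(x)h(Z_i,x)f(x)\,dx .
\]
The following theorem takes the place of LAN.

\begin{Theorem}\label{known}
Assume $(A_1)$--$(A_3)$.
\begin{itemize}
\item[(i)] $\sum_{i\le n}|w_i|^2=O_P(1)$, and $\sum_{i\le k_n}|w_i|^2=o_P(1)$
whenever $k_n=o(n)$.
\item[(ii)] Assume also $(M)$, and let $\mathcal H$ be a finite-dimensional
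space of scores. Every subsequence has a further subsequence along which, for
some nonrandom $h_0\in\mathcal H$,
\[
C_n(h)\stackrel{P}{\to}\E h_0h\quad(h\in\mathcal H),\qquad
\big(\Lambda_n-\Delta_n(h_0),\,\Delta_n\big)\stackrel{\mathcal D}{\to}
(\Lambda^\circ,\Delta).
\]
Here $\Delta$ is the centred Gaussian process on $\mathcal H$ with covariance
$\E h_1h_2$, and $\Lambda^\circ$ is infinitely divisible and independent of
$\Delta$.
\end{itemize}
\end{Theorem}

\section{Estimation of the parameters and the link between the likelihood ratios}

\subsubsection*{Notations and assumptions}

Let $D(\theta,z)$ be the $2\times d$ matrix with rows
$\partial_\theta m/\sigma$ and $\partial_\theta\sigma/\sigma$. Put
\[
H(\theta,z)=D(\theta,z)\ \text{ if $f$ is known},\qquad
H(\theta,z)=\big(D(\theta,z),\,I_2\big)\ \text{ if $f$ is unknown}.
\]
An unknown $f$ is not normalized, so it absorbs an overall location or scale
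parameter. Write $D_i(\theta)=D(\theta,Z_i)$, $H_i(\theta)=H(\theta,Z_i)$ and
$\Gamma=\E H_1^\top JH_1$.
\begin{itemize}
\item[$(A_4)$] $m$ and $\sigma$ are continuously differentiable in $\theta$ on a
ball $B\subset\Theta$ centred at $\theta_0$, and
$\E\sup_{\theta\in B}|D_1(\theta)|^2<\infty$.
\item[$(A_5)$] $\Gamma$ is invertible, and there is an estimate $\hat\theta_n$
with $\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$.
\end{itemize}
We round $\hat\theta_n$ to the grid $n^{-1/2}\mathbb Z^d$. This is Le Cam's
discretization, as in \cite[Lemma 4.4]{Kr}. Define
\[
\V_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^nH_i(\theta)^\top\psi(\epsilon_i(\theta)),
\qquad
c_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^nH_i(\theta)^\top Jw_i(\theta),
\]
and $\Gamma_n(\theta)=n^{-1}\sum_iH_i(\theta)^\top JH_i(\theta)$. Theorem
\ref{known}(i) and the Cauchy--Schwarz inequality give $c_n=O_P(1)$.

\subsubsection*{Estimation of the density}

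When $f$ is unknown we estimate it from a short initial segment, as in
\cite{Bi}. Let $N=\lfloor\sqrt n\rfloor$, $l=\log n$ and $\lambda=l^{-1/4}$. Fix
a smooth density $\varphi$ supported by $[-1,1]$ and a smooth function $\chi$
with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. Let $\tilde f$ be the histogram of
$\epsilon_1(\theta),\dots,\epsilon_N(\theta)$ with bins of width $N^{-1/4}$, and
put
\[
\hat s(x)=\chi(x/l)\int\tilde f^{1/2}(x-y/l)\varphi(y)\,dy,\qquad
\tilde\psi=\frac{2A\hat s}{\hat s+\lambda},\qquad
\tilde J=4\int(A\hat s)(A\hat s)^\top .
\]
Let $\bar\psi$ be the average of $\tilde\psi(\epsilon_i(\theta))$ over
$N<i\le n$, and set
\begin{align*}
\tilde\Lambda_n(\theta)&=\sum_{i>N}\Big\{2\log
\frac{U_{w_i(\theta)}\hat s+\lambda}{\hat s+\lambda}\big(\epsilon_i(\theta)\big)
-w_i(\theta)^\top\bar\psi\Big\},\\
\tilde\V_n(\theta)&=\frac1{\sqrt n}\sum_{i>N}H_i(\theta)^\top
\big\{\tilde\psi(\epsilon_i(\theta))-\bar\psi\big\}.
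\end{align*}
Define $\tilde c_n(\theta)$ and $\tilde\Gamma_n(\theta)$ by putting $\tilde J$
in place of $J$. When $f$ is known, the symbols
$\tilde\Lambda_n,\tilde\V_n,\tilde c_n,\tilde\Gamma_n,\tilde J$ stand for
$\Lambda_n,\V_n,c_n,\Gamma_n,J$.

The errors caused by the estimation do not vanish. However, one and the same
vector governs the error in the likelihood ratio and the error in the central
sequence.

\begin{Proposition}\label{link}
Assume $(A_1)$--$(A_5)$, and let $\theta_n=\theta_0+O(n^{-1/2})$ be nonrandom.
Then $\tilde c_n(\theta_n)=c_n+o_P(1)$ and
$\tilde\Gamma_n(\theta_n)=\Gamma+o_P(1)$, and there is a vector $\xi_n=O_P(1)$
such that
\[
\tilde\Lambda_n(\theta_n)=\Lambda_n-c_n^\top\xi_n+o_P(1),\qquad
\tilde\V_n(\theta_n)=\V_n-\Gamma\xi_n+o_P(1).
\]
\end{Proposition}

\section{Optimal test}

Eliminating $\xi_n$ leads to the statistic
\begin{equation}\label{stat}
\hat\Lambda_n=\Big(\tilde\Lambda_n-\tilde c_n^\top\tilde\Gamma_n^{-1}\tilde\V_n
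+\tfrac12\,\tilde c_n^\top\tilde\Gamma_n^{-1}\tilde c_n\Big)(\hat\theta_n),
\end{equation}
which is set to $0$ when it is undefined or infinite.

A \emph{local null sequence} is a sequence of laws $P_n'$ of the sample under
$H_0$ at $(\theta_n,f_n)$, where
\begin{equation}\label{local}
\sqrt n(\theta_n-\theta_0)\to u,\qquad
\sqrt n(\sqrt{f_n}-s)\to vs/2\ \text{ in }L^2(\R)
\end{equation}
for some vector $u$ and some function $v$. When $f$ is known we require
$f_n=f$. As in \cite{CHS}, tests $\phi_n$ have \emph{asymptotic level $\alpha$}
if $\limsup\E_{P_n'}\phi_n\le\alpha$ for every local null sequence.

A prescribed level is obtained by subsampling \cite{PR}. Compute the statistic
$\hat\Lambda_N$, built with $(G_N,S_N)$, on each of $N$ consecutive disjoint
blocks of length $N$. Fix $\varsigma\ge0$, and let $\Upsilon_0,\Upsilon_1,\dots$
be independent uniform variables on $[0,1]$, independent of the data. Let
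$\hat F_n$ be the empirical distribution function of the values
$\hat\Lambda_N^{(j)}+\varsigma\Upsilon_j$, $1\le j\le N$, and put
\begin{equation}\label{test}
\hat T_n=\one\{\hat F_n(\hat\Lambda_n+\varsigma\Upsilon_0)>1-\alpha\}.
\end{equation}
The number $\varsigma$ only serves to break ties.

\subsubsection*{Optimality}

\begin{Theorem}\label{main}
Assume $(A_1)$--$(A_5)$, with $f$ known or unknown.
\begin{itemize}
\item[(a)] The sequence $\hat\Lambda_n$ is tight, and
\[
\hat\Lambda_n=\Lambda_n-c_n^\top\Gamma^{-1}\V_n
+\tfrac12c_n^\top\Gamma^{-1}c_n+o_P(1).
\]
\end{itemize}
Assume also $(M)$, and that the law of $\hat\Lambda_n$ under $P_n$ converges to
some $\mu$. Put
\[
\pi(\alpha)=\inf_{k\ge0}\Big\{k\alpha+\int(e^x-k)_+\,\mu(dx)\Big\}.
\]
\begin{itemize}
\item[(b)] The limit law of $\hat\Lambda_n$ is $\mu$ under every local null
sequence, and it is $e^x\mu(dx)$ under $Q_n$.
\item[(c)] All tests of asymptotic level $\alpha$ satisfy
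$\limsup\E_{Q_n}\phi_n\le\pi(\alpha)$. If $\mu\{x\}=0$, the test
$\one\{\hat\Lambda_n>x\}$ has asymptotic level
$\alpha=\mu(x,\infty)\le e^{-x}$, and its power tends to $\pi(\alpha)$.
\item[(d)] Let $0<\alpha<1$. The power of the level $\alpha$ Neyman--Pearson
test of $P_n$ against $Q_n$, which knows $\theta_0$ and $f$, tends to
$\pi(\alpha)$ if and only if $c_n=o_P(1)$.
\item[(e)] Let $0<\alpha<1$. If $\mu$ has no atoms and $\varsigma=0$, then
$\hat T_n$ has asymptotic level $\alpha$ and its power tends to $\pi(\alpha)$.
For any $\mu$ and any $\varsigma>0$, it has asymptotic level $\alpha$ and its
limiting power is at least $\pi(\alpha)-\varsigma$.
\end{itemize}
If the law of $\hat\Lambda_n$ does not converge, (b)--(d) hold along every
subsequence on which it does.
\end{Theorem}

\subsubsection*{Alternatives in a fixed direction}

Let $(G_n,S_n)=\delta_n(G,S)$, where $0<\delta_n\to0$ and
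$\sigma(\theta_0,\cdot)^\gamma+S_n>0$. Let $W_i$ be the value of
$(G/\sigma,\,S/(\gamma\sigma^\gamma))^\top$ at $(\theta_0,Z_i)$, and let
$\Phi(z_\alpha)=1-\alpha$. The next result needs no mixing.

\begin{Theorem}\label{fixed}
Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$.
\begin{itemize}
\item[(i)] Suppose that $\E|W_1|^2<\infty$ and $\sqrt n\delta_n\to t\in(0,\infty)$.
Put
\[
\tau^2=\E W_1^\top JW_1,\qquad c_W=\E H_1^\top JW_1,\qquad
\tau_*^2=\tau^2-c_W^\top\Gamma^{-1}c_W .
\]
Then LAN and $(A_3)$ hold, $c_n=tc_W+o_P(1)$, and parts (a)--(d) of Theorem
\ref{main} hold with $\mu=\mathcal N(-t^2\tau_*^2/2,\,t^2\tau_*^2)$. Let
$\hat\tau^2=(\sum_iw_i^\top\tilde Jw_i
-\tilde c_n^\top\tilde\Gamma_n^{-1}\tilde c_n)(\hat\theta_n)$. If $\tau_*>0$,
the test $\one\{\hat\Lambda_n>z_\alpha\hat\tau-\hat\tau^2/2\}$ has asymptotic
level $\alpha$, and its power tends to $\pi(\alpha)=1-\Phi(z_\alpha-t\tau_*)$.
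\item[(ii)] Suppose that $\E|W_1|^2=\infty$ and that $(A_3)$ holds. Then
$\sqrt n\delta_n\to0$, $c_n=o_P(1)$, and $\hat\Lambda_n-\Lambda_n\to0$ in
probability under $P_n$ and under $Q_n$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Part (i) is the known Gaussian case \cite{CHS,DKW}, and it contains the setting
of \cite{Lo}. The only condition added to those of \cite{Lo} is the
invertibility of $\Gamma$. With $\theta_0$ and $f$ known, the power is
$1-\Phi(z_\alpha-t\tau)$; the power formulas of \cite{Lo} should be read with
$\tau$ in place of $\tau^2$. A test of asymptotic level $\alpha$ can reach this
power only if $c_W=0$. By part (ii), the equivalence with the known-parameter
test which is sought in \cite{Lo} holds in every direction of infinite
variance, even when $f$ is unknown.
\end{Remark}

\begin{Remark}
These results are local. They say nothing about parameter values at which the
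given alternatives are not contiguous. The contiguous scale may itself depend on
$(\theta_0,f)$, and in the next section it is chosen from the data.
\end{Remark}

\section{Example: ARCH(1) against ARCH(2)}

We test $\delta=0$ in the model
\[
Y_i=(1+\theta Y_{i-1}^2+\delta Y_{i-2}^2)^{1/2}\epsilon_i ,
\]
where $\theta$ and $f$ are unknown. The intercept is absorbed by the scale of
$f$. The quasi-likelihood tests for this problem are justified under a finite
sixth moment of $Y_i$ \cite{FZ1,FZ2}. The self-weighted tests of \cite{JLZ}
allow heavy tails, but they work at the scale $n^{-1/2}$.

Let $R_i=Y_{i-2}^2/(1+\theta_0Y_{i-1}^2)$. Under $H_0$ we have
$R_i=r_{\theta_0}(Y_{i-2}^2,\epsilon_{i-1})$, where
\[
r_\theta(y,x)=\frac{y}{1+\theta(1+\theta y)x^2}\le\frac1{\theta^2x^2}.
\]
Put
\[
\Psi(\delta)=\E\min(\delta R_1,1)^2,\qquad
\hat\Psi(\delta)=\frac1n\sum_{i=1}^n\int
\min\{\delta\, r_{\hat\theta_n}(Y_i^2,x),1\}^2\tilde f(x)\,dx,
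\]
with $\tilde f$ computed at $\hat\theta_n$. Fix $t>0$ and define $\delta_n$ by
$n\Psi(\delta_n)=t^2$. Let $\hat\delta_n$ be the smallest integer power of
$1+1/\log n$ at which $n\hat\Psi\ge t^2$. Finally let
\[
\ell(x,e)=\log\frac{f(e/\sqrt{1+x})}{\sqrt{1+x}\,f(e)},\qquad
m_3=\E(\theta_0\epsilon_1^2)^{3/2}.
\]

\begin{Theorem}\label{arch}
Suppose that $f>0$ satisfies $(A_2)$, that $\E\epsilon_1^4<\infty$,
$\theta_0>0$ and $\E\log(\theta_0\epsilon_1^2)<0$. For the alternatives
$\delta=\delta_n$, the conditions $(A_1)$--$(A_5)$ and $(M)$ hold, and
$\hat\Lambda_n$ has a limit law $\mu$ without atoms.
\begin{itemize}
\item[(i)] If $m_3<1$, then $\delta_n\asymp n^{-1/2}$ and $\mu$ is Gaussian.
\item[(ii)] If $m_3=1$, then $\delta_n\asymp(n\log n)^{-1/2}$ and
$\mu=\mathcal N(-t^2J_{22}/8,\,t^2J_{22}/4)$.
\item[(iii)] If $m_3>1$, let $\kappa\in(0,3/2)$ solve
$\E(\theta_0\epsilon_1^2)^\kappa=1$, and put $\beta=\kappa+1/2$. Then
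$\delta_n\asymp n^{-1/\beta}$, and $\mu$ is the law of $\sum_j\ell(x_j,e_j)$.
Here $x_1>x_2>\cdots$ are the points of a Poisson process with intensity
$\nu(x,\infty)=t^2(1-\beta/2)x^{-\beta}$, and the $e_j$ are independent marks
with density $f$.
\end{itemize}
Build \eqref{test} with $\varsigma=0$ and with the estimated value of
$\delta$, in the sample and in each block. In all three cases this test has
asymptotic level $\alpha$ and attains $\pi(\alpha)$ against $\delta_n$. In cases
(ii) and (iii), and only in these, $\pi(\alpha)$ is also the limiting power of
the Neyman--Pearson test which knows $\theta_0$ and $f$.
\end{Theorem}

\section{Proofs of the results}

We often use the following consequence of Lenglart's inequality
\cite[I.3.30]{JS}.
\begin{itemize}
\item[$(L)$] If $x_i=x_{ni}$ is $\F_{i+1}$-measurable and
$\sum\E(x_i^2|\F_i)$ is $O_P(1)$, or $o_P(1)$, then so are $\sum x_i^2$ and
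$\sum\{x_i-\E(x_i|\F_i)\}$.
\end{itemize}
Let $\W$ be the space of locally absolutely continuous functions $g$ with
$\|g\|_\W=\|g\|+\|g'\|+\|xg'\|<\infty$. It is classical that $(A_2)$ implies
$s\in\W$. Moreover $s'=0$ almost everywhere on $\{s=0\}$. We begin with two
lemmas.

\begin{Lemma}\label{ana}
Let $g,\tilde g\in\W$ and $M>0$.
\begin{itemize}
\item[(a)] $\|U_wg-g\|\le C|w|\|g\|_\W$, and $\|U_wg-g-w^\top Ag\|=o(|w|)$ as
$w\to0$. The set $\{(U_wg-g)/|w|:0<|w|\le M\}$ is relatively compact in $L^2$.
If $|w|,|\tilde w|\le M$, then
$\|U_{\tilde w}g-U_wg\|\le C_M|\tilde w-w|\|g\|_\W$.
\item[(b)] The bilinear form
$B_w(g,\tilde g)=\langle U_wg-g-w^\top Ag,\tilde g\rangle$ satisfies
$|B_w(g,\tilde g)|\le C|w|^2\|g\|_\W\|\tilde g\|_\W$.
\item[(c)] The function $\rho(w)=\langle U_ws,s\rangle$ tends to $0$ as
$|w|\to\infty$, and $1-\rho(w)\ge c\min(|w|^2,1)$ for some $c>0$.
\end{itemize}
\end{Lemma}

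\subsection*{Proof of Lemma \ref{ana}}

We have $U_w=U^1_aU^2_b$, where $U^1_a=U_{(a,0)}$ and $U^2_b=U_{(0,b)}$ are
strongly continuous unitary groups with $(U^j_a-I)g=\int_0^aU^j_yA_jg\,dy$. The
first two claims of (a) follow from $U_w-I=(U^1_a-I)+U^1_a(U^2_b-I)$. The
compactness follows from the second claim and the continuity of $w\mapsto U_wg$.
The last claim follows from
$U_w^{-1}U_{\tilde w}=U_{(e^{-b}(\tilde a-a),\,\tilde b-b)}$.

For (b), apply (a) to the three terms of
\begin{align*}
B_w(g,\tilde g)={}&\int_0^a\langle A_1g,(U^1_{-y}-I)\tilde g\rangle dy
+\int_0^b\langle A_2g,(U^2_{-y}-I)\tilde g\rangle dy\\
&+\langle(U^2_b-I)g,(U^1_{-a}-I)\tilde g\rangle .
\end{align*}

For (c), let $g$ be bounded with compact support. Then
$|\langle U_wg,g\rangle|\le Ce^{-|b|/2}$, and this product vanishes when $b$ is
bounded and $|a|$ is large. By density, $\rho(w)\to0$. If $\rho(w)=1$ for some
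$w\ne0$, all the powers of $U_w$ would fix $s$, which contradicts this limit.
Finally $\rho$ is continuous and $1-\rho(w)=w^\top Jw/8+o(|w|^2)$. \qed

\bigskip
The second lemma extends the martingale proof of LAN \cite{Sw} to a product
which has large factors. It holds under any sequence of laws for which $e_i$ is
$\F_{i+1}$-measurable, is independent of $\F_i$ and has density $f$. An
\emph{array} is a family $\zeta$ of $\F_i$-measurable elements $\zeta_i$ of
$L^2$, depending on $n$, with $s+\zeta_i\ge0$ and $\|s+\zeta_i\|=1$. Its
likelihood ratio is
\[
L(\zeta)=\prod_{i=1}^n\{1+(\zeta_i/s)(e_i)\}^2,\qquad\text{and}\qquad
\E L(\zeta)\le1 .
\]

\begin{Lemma}\label{prod}
Let $y_i(\cdot)$ be $\F_i$-measurable functions with $\int y_if=0$. Suppose
that, in probability, $\sum\int y_i^2f$ tends to a constant $\tau^2\ge0$ and
$\sum\int y_i^2\one\{|y_i|>\eta\}f\to0$ for every $\eta>0$. Let $\zeta$ and
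$\omega$ be arrays with
\[
\sum\|\zeta_i\|^2=O_P(1),\qquad \sum\|\omega_i-\zeta_i-y_is/2\|^2=o_P(1).
\]
Then $\sum y_i(e_i)\stackrel{\mathcal D}{\to}\mathcal N(0,\tau^2)$ and
\[
L(\omega)=L(\zeta)\exp\Big\{\sum y_i(e_i)-\frac{\tau^2}2
-2\sum\langle\zeta_i,y_is\rangle\Big\}+o_P(1).
\]
\end{Lemma}

\subsection*{Proof of Lemma \ref{prod}}

For $x\in[-1,\infty)^n$ let $\Pi(x)=\prod(1+x_i)e^{-x_i}$ be the
Carleman--Fredholm product. Its factors lie in $[0,1]$, so
$|\partial_j\Pi(x)|\le e|x_j|$. Hence, with Euclidean norms,
\begin{equation}\label{lip}
|\Pi(x)-\Pi(z)|\le e\max(|x|,|z|)\,|x-z| .
\end{equation}
Put $x_i=(\zeta_i/s)(e_i)$, $z_i=(\omega_i/s)(e_i)$, $r_i=y_i(e_i)/2$ and
$b_n=\frac12\sum\langle\zeta_i,y_is\rangle=O_P(1)$. By
\cite[Theorem 2.23 and Corollary 3.1]{HH}, the stated central limit theorem
holds, $\max|r_i|=o_P(1)$ and $|r|^2=\tau^2/4+o_P(1)$.

We have $\E(x_i|\F_i)=\langle\zeta_i,s\rangle=-\|\zeta_i\|^2/2$ and
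$\E(x_i^2|\F_i)\le\|\zeta_i\|^2$, and likewise for $z_i$. By $(L)$, $|x|$ and
$\sum x_i$ are $O_P(1)$, $|z-x-r|=o_P(1)$, and
\[
\sum(z_i-x_i-r_i)=-\tfrac12\sum(\|\omega_i\|^2-\|\zeta_i\|^2)+o_P(1)
=-b_n-\tau^2/8+o_P(1).
\]

Next, $\sum x_ir_i=b_n+o_P(1)$. To see this, choose $\eta_n\to0$ so slowly that
the Lindeberg condition still holds at $\eta_n$. By $(L)$, the sum of the terms
with $|r_i|\le\eta_n$ differs from its compensator by $o_P(1)$. The sum of the
other terms and its compensator are $o_P(1)$, by the Cauchy--Schwarz inequality
and $(L)$. The two compensators add up to $b_n$.

The vector $(x_ir_i)$ has norm $o_P(1)$. Comparing $z$ with
$(x_i+r_i+x_ir_i)$ in \eqref{lip}, we obtain
\[
\Pi(z)=\Pi(x)\Pi(r)e^{-\sum x_ir_i}+o_P(1)=\Pi(x)e^{-\tau^2/8-b_n}+o_P(1).
\]
The result follows, since $L(\omega)^{1/2}=\Pi(z)e^{\sum z_i}$ and
$L(\zeta)^{1/2}=\Pi(x)e^{\sum x_i}$. \qed

\bigskip
For a score $h$, the ergodic theorem shows that $y_i=n^{-1/2}h(Z_i,\cdot)$
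satisfies the conditions of the lemma with $\tau^2=\E h^2$, and that
$\max\|y_is\|=o_P(1)$. These properties persist under laws contiguous to $P_n$.
If $\zeta_i=U_{w_i}s-s$ and $\sum|w_i|^2=O_P(1)$, then
\begin{equation}\label{cross}
2\sum\langle\zeta_i,y_is\rangle=C_n(h)+o_P(1).
\end{equation}
Indeed, the difference is $2\sum\langle\zeta_i-w_i^\top As,y_is\rangle$. By
Lemma \ref{ana}(a), the terms with $|w_i|\le\eta$ contribute at most
$\varepsilon(\eta)O_P(1)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. The
others contribute at most $C\eta^{-1}\sum|w_i|^2\max\|y_is\|=o_P(1)$.

\subsection*{Proof of Theorem \ref{known}}

Let $\zeta_i=U_{w_i}s-s$, so that $L(\zeta)=e^{\Lambda_n}$. By $(A_3)$ and Le
Cam's first lemma, $\Lambda_n$ is tight and each limit $\Lambda$ satisfies
$\E e^\Lambda=1$.

\subsubsection*{Proof of (i)}
By successive conditioning, $e^{\Lambda_n/2}/\prod\rho(w_i)$ has expectation at
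most $1$, with the convention $0/0=0$. Hence $-\sum\log\rho(w_i)=O_P(1)$. Lemma
\ref{ana}(c) gives $\max|w_i|=O_P(1)$ and $\sum\min(|w_i|^2,1)=O_P(1)$, which is
the first claim.

Now take $K$ disjoint blocks of length $k_n$. When $\sum_{i\le n}|w_i|^2\le M$,
at most $M/\eta$ of them have a sum larger than $\eta$. By stationarity,
\[
\Pb\Big(\sum_{i\le k_n}|w_i|^2>\eta\Big)\le
\Pb\Big(\sum_{i\le n}|w_i|^2>M\Big)+\frac M{K\eta}.
\]
The second claim follows on letting $n$, $K$ and $M$ tend to infinity in this
order. By Lemma \ref{prod} with $\zeta=0$ and $y=0$, a nonrandom block of length
$o(n)$ therefore contributes $o_P(1)$ to $\Lambda_n$. It also contributes
$o_P(1)$ to $\Delta_n(h)$ and to $C_n(h)$.

\subsubsection*{Proof of (ii): infinite divisibility}
Along a subsequence, $(\Lambda_n,\Delta_n,C_n)$ converges in law to some
$(\Lambda,\Delta,C)$, and $\Delta$ is Gaussian by the martingale central limit
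theorem. Fix $K$. Cut the sample into $K$ blocks of length
$\lfloor n/K\rfloor-N$, separated by gaps of length $N$. The indices outside the
blocks are negligible. The block sums are identically distributed, and they are
asymptotically independent by $(M)$.

They are also tight. This is clear for $\Delta_n$ and $C_n$. For $\Lambda_n$,
the sum over a block and the sum over its complement are both bounded above in
probability, because their exponentials have expectation at most $1$, and their
total is tight. Consequently $(\Lambda,\Delta,C)$ is distributed as a sum of $K$
independent copies of a vector $(\Lambda^{(1)},\Delta^{(1)},C^{(1)})$. So it is
infinitely divisible.

\subsubsection*{The limit $C$ is not random}
Fix $h$ and let $a=\E|\int\psi(x)h(Z_1,x)f(x)dx|^2$. By the Cauchy--Schwarz
inequality and the ergodic theorem, the block sums satisfy
\[
\sum_{j\le K}C_n^{(j)}(h)^2\le\big(a/K+o_P(1)\big)\sum_{i\le n}|w_i|^2 .
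\]
So $\sum_jC^{(j)}(h)^2\to0$ in probability as $K\to\infty$. The difference of
two independent copies of $C(h)$ has the law of
$\sum_j\pm\{C^{(j)}(h)-\bar C^{(j)}(h)\}$, where the $\bar C^{(j)}$ are
independent copies and the signs are independent and symmetric. The conditional
variance of this sum, given the $C^{(j)}$ and $\bar C^{(j)}$, tends to $0$ in
probability. Hence $C(h)$ is constant.

\subsubsection*{Independence}
Since $\Delta$ is Gaussian, the L\'evy measure of $(\Lambda,\Delta)$ is carried
by the first axis. Regressing the Gaussian part of $\Lambda$ on $\Delta$, we get
$\Lambda=\Delta(h_0)+\Lambda^\circ$, where $h_0\in\mathcal H$ and
$\Lambda^\circ$ is infinitely divisible and independent of $\Delta$. It remains
to show that $C(h)=\E h_0h$.

Put $y_i=n^{-1/2}h(Z_i,\cdot)$ and
$g_i=(s+\zeta_i)(1+\frac12y_i\one\{|y_i|\le n^{-1/4}\})\ge0$. Then
$\sum\|g_i-s-\zeta_i-y_is/2\|^2=o_P(1)$. Moreover
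\[
\|s+\zeta_i+y_is/2\|^2=1+\langle\zeta_i,y_is\rangle+\|y_is\|^2/4 ,
\]
so $\sum(\|g_i\|-1)^2=o_P(1)$. Lemma \ref{prod} therefore applies to
$\omega_i=g_i/\|g_i\|-s$. From $\E L(\omega)\le1$, \eqref{cross}, Fatou's lemma
and $\E e^\Lambda=1$ we obtain
\[
1\ge\E\exp\{\Lambda+\Delta(h)-\tfrac12\E h^2-C(h)\}=\exp\{\E h_0h-C(h)\}.
\]
The same inequality for $-h$ gives $C(h)=\E h_0h$. \qed

\subsection*{Proof of Proposition \ref{link}}

By passing to subsequences we may assume that $\sqrt n(\theta_n-\theta_0)\to u$.
Write $e_i=\epsilon_i(\theta_n)$, $\tilde w_i=w_i(\theta_n)$ and
\[
p_i=(p_{i1},p_{i2})^\top=\Big(\frac{m(\theta_n,Z_i)-m(\theta_0,Z_i)}
{\sigma(\theta_0,Z_i)},\
\log\frac{\sigma(\theta_n,Z_i)}{\sigma(\theta_0,Z_i)}\Big)^\top .
\]

\subsubsection*{Local null sequences}
By $(A_4)$, $\max_i\sup_B|D_i(\theta)|=o_P(\sqrt n)$. So
$\sigma(\theta,Z_i)/\sigma(\theta_0,Z_i)\to1$ in probability, uniformly in $i$
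and in $\theta\in[\theta_0,\theta_n]$. Also
$\E\sup_{|\theta-\theta_0|\le\eta}|D_1(\theta)-D_1|^2\to0$ as $\eta\to0$.
Integrating the derivatives along the segment, we find that
\begin{equation}\label{p}
\max|p_i|,\qquad\sum|p_i-n^{-1/2}D_iu|^2,\qquad
n^{-1}\sum|H_i(\theta_n)-H_i|^2\qquad\text{are }o_P(1).
\end{equation}
The components of $w_i$ and $\tilde w_i$ are related by
$\tilde a=ae^{-p_{i2}}$ and
$e^{\gamma\tilde b}-1=(e^{\gamma b}-1)e^{-\gamma p_{i2}}$. By Theorem
\ref{known}(i), all the $\tilde w_i$ are thus defined with probability tending
to $1$, and
\begin{equation}\label{w}
\sum|\tilde w_i-w_i|^2=o_P(1).
\end{equation}
It follows that $c_n(\theta_n)=c_n+o_P(1)$ and
$\Gamma_n(\theta_n)=\Gamma+o_P(1)$.

Under a local null sequence \eqref{local}, the conditional density of
$\epsilon_i(\theta_0)$ is $(U_{p_i}\sqrt{f_n})^2$. Apply Lemma \ref{prod} with
$\zeta=0$ and $\omega_i=(U_{p_i}-I)s+U_{p_i}(\sqrt{f_n}-s)$. By \eqref{p} and
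Lemma \ref{ana}(a),
\begin{equation}\label{lan}
\log\frac{dP_n'}{dP_n}=\Delta_n(h)-\tfrac12\E h^2+o_P(1),\qquad
h(z,x)=(D(\theta_0,z)u)^\top\psi(x)+v(x).
\end{equation}
In particular $P_n'$ and $P_n$ are mutually contiguous. In the rest of this
proof $f_n=f$. Under $P_n'$ the $e_i$ are then the true innovations.

\subsubsection*{Effect of the parameter}
Let $\zeta_i=U_{w_i}s-s$ and $\omega_i=U_{p_i}U_{\tilde w_i}s-s$. Then
\[
\omega_i-\zeta_i-(U_{p_i}-I)s
=U_{p_i}(U_{\tilde w_i}-U_{w_i})s+(U_{p_i}-I)\zeta_i .
\]
The squared norms of the first terms on the right sum to $o_P(1)$, by \eqref{w}
and Lemma \ref{ana}(a). As $p\to0$, $U_p\to I$ uniformly on compact subsets of
$L^2$. By the compactness in Lemma \ref{ana}(a), the norm of the second term is
therefore $o_P(1)|w_i|$, uniformly in $i$. So Lemma \ref{prod} applies under
$P_n$, with the score $h$ of \eqref{lan}. Take logarithms, which is allowed
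because $\log L(\zeta)$ is tight, subtract \eqref{lan} and use \eqref{cross}.
This gives
\begin{equation}\label{shift}
2\sum\log\frac{U_{\tilde w_i}s}{s}(e_i)=2\sum\log\frac{U_{w_i}s}{s}(\epsilon_i)
-\frac1{\sqrt n}\sum w_i^\top JD_iu+o_P(1).
\end{equation}

The same proof gives \eqref{shift} when $w_i$ and $\tilde w_i$ are both replaced
by $n^{-1/2}g_i$, where $g_i$ is a column of $H_i$. Expand the two logarithmic
sums by Lemma \ref{prod} with $\zeta=0$, the first under $P_n'$ and the second
under $P_n$. We obtain
\[
n^{-1/2}\sum g_i^\top\psi(e_i)=n^{-1/2}\sum g_i^\top\psi(\epsilon_i)
-\E(g_1^\top JD_1)u+o_P(1).
\]
On the left, $H_i$ may be replaced by $H_i(\theta_n)$, by \eqref{p} and by $(L)$
under $P_n'$. Let $\bar u=u$ if $f$ is known and $\bar u=(u^\top,0,0)^\top$
otherwise, so that $H_i\bar u=D_iu$. We have shown that
\begin{equation}\label{par}
\Lambda_n(\theta_n)=\Lambda_n-c_n^\top\bar u+o_P(1),\qquad
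\V_n(\theta_n)=\V_n-\Gamma\bar u+o_P(1).
\end{equation}
This proves the proposition when $f$ is known.

\subsubsection*{Effect of the density}
We work under $P_n'$, and sums run over $i>N$. The first $N$ terms of
$\Lambda_n(\theta_n)$, $\V_n(\theta_n)$ and $c_n$ are negligible, by Theorem
\ref{known}(i), \eqref{w}, Lemma \ref{prod} and $(L)$. The function $\hat s$ is
$\F_{N+1}$-measurable, and the Appendix shows that
\begin{equation}\label{dens}
\|\tilde f-f\|_\infty=O_P(n^{-1/16}),\qquad\|\hat s-s\|_\infty=o_P(\lambda),
\qquad\|\hat s-s\|_\W=o_P(1).
\end{equation}
Hence $\tilde J=J+o_P(1)$, which settles $\tilde c_n$ and $\tilde\Gamma_n$.

Let $\varrho=s/(\hat s+\lambda)$. With probability tending to $1$,
\[
s/(s+2\lambda)\le\varrho\le\one\{s>0\}.
\]
On this event, multiplication by $\varrho$ is a contraction of $L^2$, and it
tends to multiplication by $\one\{s>0\}$ uniformly on compact sets. Since
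$(s\varrho)'=2\varrho s'-\varrho^2\hat s'$, we deduce that
\begin{equation}\label{rho}
\|s\varrho-s\|_\W=o_P(1),\qquad
\int|\tilde\psi-\psi|^2f=4\int|\varrho A\hat s-As|^2=o_P(1).
\end{equation}
Put $\psi_0=\int\tilde\psi f=2\langle A\hat s,s\varrho\rangle$ and
$q_n=J^{-1}n^{-1/2}\sum\psi(e_i)=O_P(1)$. By $(L)$ and \eqref{rho},
\begin{equation}\label{centre}
\sqrt n(\bar\psi-\psi_0)=Jq_n+o_P(1),\qquad
\tilde\V_n(\theta_n)=\V_n(\theta_n)-(\E H_1)^\top Jq_n+o_P(1).
\end{equation}

We now compare the two likelihood ratios. Let
\[
\hat x_i=\frac{U_{\tilde w_i}\hat s-\hat s}{\hat s+\lambda}(e_i),\qquad
x_i=\frac{U_{\tilde w_i}s-s}{s}(e_i).
\]
By Lemma \ref{ana}(a), uniformly in $i$,
\[
\E\{(\hat x_i-x_i)^2|\F_i\}^{1/2}\le\|\varrho(U_{\tilde w_i}-I)(\hat s-s)\|
+\|(\varrho-\one\{s>0\})(U_{\tilde w_i}-I)s\|=o_P(1)|\tilde w_i| .
\]
Since $\langle As,s\rangle=0$, Lemma \ref{ana}(b), \eqref{dens} and \eqref{rho}
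give, uniformly in $i$,
\[
\E(\hat x_i-x_i|\F_i)-\tfrac12\tilde w_i^\top\psi_0
=B_{\tilde w_i}(\hat s,s\varrho)-B_{\tilde w_i}(s,s)=o_P(1)|\tilde w_i|^2 .
\]
By $(L)$, $|\hat x-x|=o_P(1)$ and
$\sum(\hat x_i-x_i)=\frac12\sum\tilde w_i^\top\psi_0+o_P(1)$. The variable
$\log\Pi(x)$ is tight, because $\Lambda_n(\theta_n)$ and $\sum x_i$ are. So
\eqref{lip} gives $\log\Pi(\hat x)=\log\Pi(x)+o_P(1)$. Consequently
\begin{align*}
\tilde\Lambda_n(\theta_n)
&=\Lambda_n(\theta_n)-\sum\tilde w_i^\top(\bar\psi-\psi_0)+o_P(1)\\
&=\Lambda_n(\theta_n)-n^{-1/2}\sum w_i^\top Jq_n+o_P(1),
\end{align*}
where we used \eqref{centre}, \eqref{w} and $n^{-1/2}\sum|w_i|=O_P(1)$. Finally
$H_i(0,q_n^\top)^\top=q_n$. With \eqref{par} and \eqref{centre}, this proves the
proposition with $\xi_n=(u^\top,q_n^\top)^\top$. \qed

\subsection*{Proof of Theorem \ref{main}}

(a) Insert Proposition \ref{link} into \eqref{stat}, with a nonrandom $\theta_n$
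in place of $\hat\theta_n$. The terms in $\xi_n$ cancel, and we get the stated
expansion. For each $M$, the number of grid points within $Mn^{-1/2}$ of
$\theta_0$ is bounded. A union bound and $(A_5)$ give the expansion at
$\hat\theta_n$.

\medskip
(b) Fix a local null sequence, with score $h$ as in \eqref{lan}. Apply Theorem
\ref{known}(ii) to the space $\mathcal H$ spanned by $v$ and the components of
$H^\top\psi$. It is enough to argue along the subsequences which it provides.
Since $C_n((H\xi)^\top\psi)=c_n^\top\xi$, the vector $c_n$ tends in probability
to a constant $c$.

Let $h_*=(H\Gamma^{-1}c)^\top\psi$. Then $\E\{h_*(H\xi)^\top\psi\}=c^\top\xi$.
When $f$ is unknown, write $v=q^\top\psi+v^\perp$ with $\int\psi v^\perp f=0$.
The first term is of the form $(H\xi)^\top\psi$, and
$C_n(v^\perp)=0=\E h_*v^\perp$. Thus $h_0=h_*$. By (a),
\begin{equation}\label{eff}
\hat\Lambda_n=\Lambda_n-\Delta_n(h_*)+\tfrac12\E h_*^2+o_P(1).
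\end{equation}
So $(\hat\Lambda_n,\Delta_n)$ converges in law to $(\Lambda^*,\Delta)$, where
$\Lambda^*$ has law $\mu$ and is independent of $\Delta$. Jointly,
$dP_n'/dP_n$ converges to $\exp\{\Delta(h)-\E h^2/2\}$, and $dQ_n/dP_n$
converges to $e^{\Lambda^*}\mathcal M$, where
$\mathcal M=\exp\{\Delta(h_*)-\E h_*^2/2\}$. Le Cam's third lemma
\cite[Theorem 6.6]{vdV} gives (b).

\medskip
(c) Write $\Gamma^{-1}c=(u^\top,q^\top)^\top$; when $f$ is known, take
$u=\Gamma^{-1}c$ and $q=0$. The local null sequence $P_n^*$ defined by
$\theta_n=\theta_0+u/\sqrt n$ and $\sqrt{f_n}=U_{q/\sqrt n}s$ has score $h_*$.
By \eqref{lan} and \eqref{eff}, $\log(dQ_n/dP_n^*)=\hat\Lambda_n+o_P(1)$. For
every test $\phi_n$ and every $k\ge0$, part (b) therefore gives
\[
\E_{Q_n}\phi_n-k\E_{P_n^*}\phi_n\le\E_{Q_n}\Big(1-k\frac{dP_n^*}{dQ_n}\Big)_+
\longrightarrow\int(e^x-k)_+\,\mu(dx).
\]
Starting from a subsequence which realizes $\limsup\E_{Q_n}\phi_n$, we obtain
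the bound. By (b), the test $\one\{\hat\Lambda_n>x\}$ attains it, with $k=e^x$.
The inequality $\mu(x,\infty)\le e^{-x}$ is Markov's.

\medskip
(d) By the Neyman--Pearson lemma, the power in question is the minimum over
$k\in[0,1/\alpha]$ of $k\alpha+\E_{Q_n}(1-k\,dP_n/dQ_n)_+$. These functions of
$k$ are uniformly Lipschitz. Along the subsequences used in (b), the power thus
tends to
\[
\min_{k\ge0}\{k\alpha+\E(e^{\Lambda^*}\mathcal M-k)_+\}.
\]
If $c=0$, then $\mathcal M=1$ and this is $\pi(\alpha)$. Suppose that $c\ne0$.
The minimum is attained at some $k>0$, since the right derivative at $0$ is
$\alpha-1<0$. The variable $\mathcal M$ is a nondegenerate lognormal variable
with mean $1$, independent of $\Lambda^*$. Jensen's inequality is then strict:
$\E(e^{\Lambda^*}\mathcal M-k)_+>\E(e^{\Lambda^*}-k)_+$. So the limit exceeds
$\pi(\alpha)$.

\medskip
(e) In both cases the distribution function $F$ of
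$\Lambda^*+\varsigma\Upsilon_0$ is continuous. By stationarity
$\E\hat F_n(x)\to F(x)$. Blocks which are not adjacent are at distance at least
$N$, so the variance of $\hat F_n(x)$ tends to $0$ by $(M)$. Hence
$\|\hat F_n-F\|_\infty=o_P(1)$. By contiguity this also holds under $Q_n$ and
under every local null sequence.

Let $x=\sup\{y:F(y)\le1-\alpha\}$ and
$\phi=\one\{\Lambda^*+\varsigma\Upsilon_0>x\}$. The variable
$F(\Lambda^*+\varsigma\Upsilon_0)$ is uniform. By (b), the rejection probability
of $\hat T_n$ tends to $\E\phi=\alpha$ under local null sequences, and to
$\E e^{\Lambda^*}\phi$ under $Q_n$. With $k=e^{x-\varsigma}$,
\begin{align*}
\pi(\alpha)-\E e^{\Lambda^*}\phi
&\le\E\{(e^{\Lambda^*}-k)_+-(e^{\Lambda^*}-k)\phi\}\\
&\le\E\big[(e^{\Lambda^*}-k)\one\{x-\varsigma<\Lambda^*\le x\}\big]
\le1-e^{-\varsigma}\le\varsigma .
\end{align*}
Together with (c), this proves (e). \qed

\subsection*{Proof of Theorem \ref{fixed}}

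(i) Here $\delta_n\max|W_i|=o_P(1)$, so $\sum|w_i-tn^{-1/2}W_i|^2=o_P(1)$. Lemma
\ref{prod} with $\zeta=0$ gives
$\Lambda_n=t\Delta_n(W^\top\psi)-t^2\tau^2/2+o_P(1)$, and hence $(A_3)$. By the
ergodic theorem and the martingale central limit theorem, the conclusion of
Theorem \ref{known}(ii) holds, with $h_0$ the projection of $tW^\top\psi$ on
$\mathcal H$. The proofs of (b)--(d) used $(M)$ only through that conclusion.
Moreover $c_n=tc_W+o_P(1)$, so (a) gives the stated $\mu$. Proposition
\ref{link}, \eqref{w} and the discreteness of $\hat\theta_n$ give
$\hat\tau^2=t^2\tau_*^2+o_P(1)$. The last claim now follows from (b) and (c).

\medskip
(ii) Fix $K$. For large $n$, $|W_i|\le K$ implies
$\delta_n|W_i|/2\le|w_i|\le2\delta_n|W_i|$. Thus
\[
\sum|w_i|^2\ge\tfrac14n\delta_n^2\big(\E|W_1|^2\one\{|W_1|\le K\}+o_P(1)\big).
\]
The left side is tight and $K$ is arbitrary, so $n\delta_n^2\to0$. Next,
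\[
|c_n|\le CK\sqrt n\delta_n\,\frac1n\sum|H_i|
+C\Big(\sum|w_i|^2\Big)^{1/2}\Big(\frac1n\sum|H_i|^2\one\{|W_i|>K\}\Big)^{1/2}.
\]
Letting $n$ and then $K$ tend to infinity, we get $c_n=o_P(1)$. Theorem
\ref{main}(a) and contiguity complete the proof. \qed

\subsection*{Proof of Theorem \ref{arch}}

Here $\gamma=2$, $Z_i=(Y_{i-1},Y_{i-2})$ and $W_i=(0,R_i/2)^\top$. With
$X_i=\delta_nR_i$ we have $w_i=(0,\frac12\log(1+X_i))^\top$ and
$\Lambda_n=\sum\ell(X_i,\epsilon_i)$.

\subsubsection*{Verification of $(A_1)$, $(M)$, $(A_4)$ and $(A_5)$}
The Markov chain $(Y_i)$ has a positive continuous transition density. Choose
$\eta\in(0,1)$ with $\E(\theta_0\epsilon_1^2)^\eta<1$. Then
\[
\E(|Y_1|^{2\eta}\mid Y_0=y)\le\E|\epsilon_1|^{2\eta}
+\E(\theta_0\epsilon_1^2)^\eta\,|y|^{2\eta}.
\]
By the drift criterion \cite[Theorem 15.0.1]{MT}, the chain is geometrically
ergodic, and its stationary version is strongly mixing at a geometric rate.
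Separating the lags below and above $C\log n$, we get for every function
$0\le g\le M\le1$
\begin{equation}\label{var}
\mathrm{Var}\sum_{i\le n}g(Z_i)\le CM(\log n)\,n\E g(Z_1)+C/n .
\end{equation}

The vector $D_i(\theta)=(0,Y_{i-1}^2/(2+2\theta Y_{i-1}^2))^\top$ is bounded
near $\theta_0$ and is not constant. This gives $(A_4)$ and the invertibility of
$\Gamma$. Regress $Y_i^2$ on $(1,Y_{i-1}^2)$ with weights $(1+Y_{i-1}^2)^{-2}$.
After division by $1+Y_{i-1}^2$, the regressors are bounded and the errors are
martingale differences with bounded variance. So the ratio of the slope to the
intercept is a $\sqrt n$-consistent estimate of $\theta_0$.

\subsubsection*{The tail of $R_1$}
We have $Y_i^2=\theta_0\epsilon_i^2Y_{i-1}^2+\epsilon_i^2$. If $m_3<1$,
Minkowski's inequality gives $\E|Y_1|^3<\infty$. Since $f$ is bounded,
$\int r_{\theta_0}(y,x)^2f(x)dx\le Cy^{3/2}$, and so $\E R_1^2<\infty$. Thus
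$n\delta_n^2\to t^2/\E R_1^2$, and Theorem \ref{fixed}(i) applies. We have
$c_W\ne0$ because $\E R_1>0$. We have $\tau_*>0$ because $R_i$ is not a function
of $Y_{i-1}$. This settles case (i).

If $m_3\ge1$, the equation $\E(\theta_0\epsilon_1^2)^\kappa=1$ has a root
$\kappa\in(0,3/2]$. The law of $\log(\theta_0\epsilon_1^2)$ is not arithmetic
and $\E\epsilon_1^4<\infty$. The Kesten--Goldie theorem \cite[Theorem 4.1]{Go}
therefore gives $\Pb(Y_1^2>y)\sim C_0y^{-\kappa}$ with $C_0>0$. The inequality
$r_{\theta_0}(y,x)>z$ means that
\[
x^2<\frac{y/z-1}{\theta_0(1+\theta_0y)}=\frac{1-z/y}{\theta_0^2z}\,(1+o(1)),
\]
where $o(1)$ is uniform in $y>z$ as $z\to\infty$. Hence, with
$\beta=\kappa+1/2\le2$,
\begin{equation}\label{tail}
\Pb(R_1>z)\sim\frac{2f(0)}{\theta_0\sqrt z}\,\E(1-z/Y_1^2)_+^{1/2}
\sim C_1z^{-\beta},\qquad C_1>0 .
\end{equation}
In particular $\E R_1^2=\infty$. By Theorem \ref{fixed}(ii) and Theorem
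\ref{main}(d), cases (ii) and (iii) will follow once we find the limit law of
$\Lambda_n$ and check $(A_3)$.

\subsubsection*{The case $\beta=2$}
By \eqref{tail}, $\Psi(\delta)\sim2C_1\delta^2\log(1/\delta)$, so
$n\delta_n^2\asymp1/\log n$. It follows that $n\Pb(X_1>\eta)\to0$ for every
$\eta>0$, and that $n\E X_1^2\one\{1/\log n<X_1\le1\}\to0$. The sum
$\sum X_i^2\one\{X_i\le1/\log n\}$ thus has mean $t^2+o(1)$, and its variance is
$O(1/\log n)$ by \eqref{var}. So $\max X_i=o_P(1)$ and $\sum X_i^2=t^2+o_P(1)$.
Lemma \ref{prod}, with $\zeta=0$ and $y_i=w_i^\top\psi$, gives the stated
Gaussian limit and hence $(A_3)$.

\subsubsection*{The case $\beta<2$}
Now $\Psi(\delta)\sim C_1\delta^\beta/(1-\beta/2)$. So
$\delta_n\asymp n^{-1/\beta}$ and $n\Pb(X_1>x)\to\nu(x,\infty)$. Also $X_1$ is
independent of $\epsilon_1$. Under strong mixing, the point process of the pairs
$(X_i,\epsilon_i)$ then converges to the Poisson process of intensity
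$\nu(dx)f(e)de$, provided that
\[
\lim_{K\to\infty}\limsup_n\ n\sum_{2\le j\le n/K}\Pb(X_1>\eta,X_j>\eta)=0
\qquad(\eta>0);
\]
see \cite[Theorem 2.1]{DR}. For $j\ge2$ we have
$X_j\le\delta_n/(\theta_0\epsilon_{j-1})^2$, and $\epsilon_{j-1}$ is independent
of $X_1$. So each probability in the sum is $O(n^{-1}\delta_n^{1/2})$. For
$j>C\log n$ it is also $O(n^{-2})$, by geometric mixing. The condition follows.

For every sequence $\eta_n\to0$ we have $n\E X_1^2\one\{X_1\le\eta_n\}\to0$. By
Lemma \ref{prod} with $\zeta=0$ and $y=0$, the terms with $X_i\le\eta_n$
contribute $o_P(1)$ to $\Lambda_n$. In the limit process $\sum x_j^2<\infty$
almost surely. Since $f>0$, Lemma \ref{ana}(a) and Kakutani's theorem show that,
given $(x_j)$, the product $\prod e^{\ell(x_j,e_j)}$ converges almost surely to
a positive limit with mean $1$. Truncating at $\eta$ and letting $\eta\to0$, we
conclude that $\Lambda_n\stackrel{\mathcal D}{\to}\sum\ell(x_j,e_j)$. Le Cam's
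first lemma gives $(A_3)$.

As $x\to0$, $\ell(x,\epsilon_1)/x$ tends in probability to
$\psi_2(\epsilon_1)/2$, which is not almost surely zero. So the limit law has an
infinite L\'evy measure, and it has no atoms by \cite[Theorem 27.4]{Sa}.

\subsubsection*{Estimation of $\delta_n$}
Let $k_\delta(y,x)=\min\{\delta r_{\theta_0}(y,x),1\}^2$, with
$\delta\le\theta_0^2$. This function is nonincreasing in $|x|$, and
$k_\delta(y,x)\le Cx^{-4}k_\delta(y,1)$ for $|x|\ge1$. The density $f$ is
bounded, and it is bounded below on $[-1,1]$. Hence
\[
\int k_\delta(y,x)\,dx\le C\int k_\delta(y,x)f(x)\,dx\le C'\delta^{1/2}.
\]
Moreover $r_{\hat\theta_n}/r_{\theta_0}=1+O_P(n^{-1/2})$ uniformly. The first
bound in \eqref{dens} holds at $\hat\theta_n$, by contiguity and discreteness.
Since $\delta_n=O(n^{-1/2})$, these facts and \eqref{var} give
$\hat\Psi(\delta)/\Psi(\delta)=1+O_P(n^{-1/16})$ for every nonrandom
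$\delta\sim\delta_n$.

The ratio
$\delta\Psi'(\delta)/\Psi(\delta)=2-2\Pb(\delta R_1\ge1)/\Psi(\delta)$ has a
positive limit as $\delta\to0$, equal to $2$ or to $\beta$. Put
$\delta^\pm=\delta_n(1\pm(\log n)^{-2})$. With probability tending to $1$,
$n\hat\Psi(\delta^-)<t^2<n\hat\Psi(\delta^+)$, and then $\hat\delta_n$ is one of
the first two grid points above $\delta^-$.

Each of these two points is a nonrandom sequence $\delta_n'\sim\delta_n$.
Replacing $\delta_n$ by $\delta_n'$ changes $w_i$ by $o(1)|w_i|$. It changes
$c_n$ by $o_P(1)$, and it changes $\Lambda_n$ by $o_P(1)$ by Lemma \ref{prod}
with $y=0$. In particular it preserves $(A_3)$. By Theorem \ref{main}(a), the
use of $\hat\delta_n$ changes $\hat\Lambda_n$ by $o_P(1)$. The proof of Theorem
\ref{main}(e) applies to the new statistic without change. \qed

\section*{Appendix}

We prove \eqref{dens} when the first $N$ residuals are independent with density
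$f$. The function $s\in\W$ is bounded, and the Cauchy--Schwarz inequality gives
\[
|s(x)-s(y)|\le C|x-y|^{1/2},\qquad s(x)\le C|x|^{-1/2}.
\]
So $f$ is H\"older of order $1/2$, and the bias of the histogram is
$O(N^{-1/8})$ uniformly. By the Dvoretzky--Kiefer--Wolfowitz inequality, its
random error is $O_P(N^{-1/4})$ uniformly. This proves the first bound, and it
gives $\|\tilde f^{1/2}-s\|_\infty=O_P(n^{-1/32})$.

Let $\varphi_l(x)=l\varphi(lx)$ and $\bar s=\chi(\cdot/l)(\varphi_l*s)$. The
difference $\hat s-\bar s$ is supported by $[-2l,2l]$, and therefore
\[
\|\hat s-\bar s\|_\infty+\|\hat s-\bar s\|_\W
\le Cl^3\|\tilde f^{1/2}-s\|_\infty=o_P(\lambda).
\]
The two inequalities for $s$ give $\|\bar s-s\|_\infty=O(l^{-1/2})=o(\lambda)$.
Clearly $\bar s\to s$ in $L^2$. Finally,
\[
\bar s'=\chi(\cdot/l)(\varphi_l*s')+l^{-1}\chi'(\cdot/l)(\varphi_l*s).
\]
The first term tends to $s'$ in $L^2((1+x^2)dx)$. The second, multiplied by
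$1+|x|$, is bounded in absolute value by $C(\varphi_l*s)\one\{|x|\ge l\}$, which
tends to $0$ in $L^2$. Thus $\bar s\to s$ in $\W$. \qed

\end{document}
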